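# Freight Consolidation on a Single Lane: A Pigeonhole Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a single lane on which any number of identical trucks can be dispatched each day, and each order can be split and must be sent out within a window of consecutive days. Geng and Klabjan showed that the send-when-deadline policy uses the fewest trucks by the end of every day, and that it has minimum cost when the per-truck price is nonnegative and nonincreasing in time. We prove this by one pigeonhole count, with no exchange of orders and no auxiliary instance. For the same model, we give short proofs of their description of the convex hull and of their ratio of 2 for the number of trucks under the send-when-full policy. For integer weights and an integer capacity $C$, the worst case ratio is exactly $2-1/C$.

# 1 Introduction

A shipper who pays by the truck would like to hold orders until they can travel together, but due dates limit the wait. Two dispatching rules are natural. The send-when-deadline policy sends a truck only when some order can wait no longer, and fills it with the most pressing freight. The send-when-full policy also sends a truck whenever a full load has accumulated.

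Geng and Klabjan (2014) study these rules for a distributor that is considering dedicated trucks on one lane. Their central result concerns trucks of equal capacity, splittable orders and non-crossing lead times. It says that the send-when-deadline policy is optimal under a constant price (their Theorem 3), at every point of time (their Theorem 4), and under nonincreasing nonnegative prices (their Corollary 2). They first turn an optimal schedule into the schedule of the policy through four cases of exchanges. They then apply the result to truncated instances, and finally use summation by parts.

In this paper we number the trucks and show that the $n$-th truck of any feasible schedule leaves no later than the $n$-th truck of the policy. At a first violation, the policy would have filled a run of consecutive trucks with certain freight and still have some of it left. The other schedule would have to fit all of this freight into its trucks with the same numbers, which is impossible.

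The contributions are as follows. First, this count proves all three optimality statements (Theorem 2 and Corollary 1). The proof takes two short paragraphs and uses no other result. Second, in the same model, we bound the send-when-full policy without using the optimal policy, and obtain the exact ratio for each integer capacity when weights are integers (Theorem 3). Third, we derive the convex hull for equal capacities without flows or total unimodularity, using standard ideas (Theorem 1). The three theorems are proved independently of each other. We do not treat unequal capacities or two transportation modes.

Section 2 discusses earlier proofs and the ideas we borrow. Section 3 sets up the problem, and Section 4 contains the results.

# 2 Literature Review

With unit orders and a constant price, the problem is to partition an interval graph into the fewest cliques of size at most $C$. In this form the optimality of the greedy rule predates Geng and Klabjan (2014). It is proved by Finke et al. (2008), who also present a min–max formula for batching, and earlier, in a different way, by Bodlaender and Jansen (1995). For the proofs in these two papers we rely on the accounts of Lackner et al. (2022) and Calinescu et al. (2024).

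The shortest earlier proofs known to us use exchanges. Lackner et al. (2022), following Finke et al., show that some optimal solution contains the first greedy batch. Chang et al. (2012) argue in the same way for their Lazy Activation algorithm, in a model with one batch per time slot. Such a proof moves the first truck of an optimal schedule, alters its load, checks that displaced orders still meet their windows, and recurses on a smaller instance. The proof below has none of these steps, because neither the schedules nor the instance is ever changed. It also gives the departure days directly, so the day-by-day statement needs no second argument.

Its two ingredients are classical. Looking back to the last moment at which no urgent work was waiting is the usual way to analyze earliest-deadline rules; see the critical sequences in Lenstra and Shmoys (2020). Comparing the $n$-th decisions of two solutions is the "greedy stays ahead" method (Kleinberg and Tardos (2006)). Albers and van der Heijden (2024) use a batch-by-batch induction in a related busy time problem. Our part is to combine the two ideas so that optimality reduces to one count.

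The feasibility criterion in Theorem 1 is the familiar one for interval windows (see Glover (1967) and Horn (1974)). Rounding partial sums is used by Bartholdi et al. (1980), and rounding with a common random threshold by Bertsimas et al. (1999). The two lower bounds in Theorem 3, total weight and disjoint windows, are also standard. Chiang et al. (2026) combine them in the same manner to obtain a ratio of 3 for packing indivisible items online with dispatch deadlines.

# 3 Problem Setting and Formulations

There are finitely many orders, and the days are $1,\dots,T$. Each order has a positive weight, a placement day $i$ and a sending-out deadline $j\ge i$. It must leave within its *window* $[i,j]$, and it may be split among trucks. Orders placed on a day are available before any truck leaves on that day. Freight is *waiting* if it has been placed and not yet sent, and it is *due* on the day of its deadline. There is no limit on the number of trucks per day.

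We use the following notation.

- $C>0$: the capacity of every truck
- $e_k\ge 0$: the price of a truck on day $k$
- $y_k$: the number of trucks dispatched on day $k$
- $W_{lu}$: the total weight of the orders whose windows lie in $[l,u]$
- $tr(P,t)$: the number of trucks that schedule $P$ dispatches on days $1,\dots,t$

A schedule is *feasible* if it sends all freight within its windows and overloads no truck. Its cost is $\sum_k e_ky_k$.

This is the equal capacity model of Geng and Klabjan. In their terms, a truck leaving on day $k$ arrives on day $k+l_k$. Their non-crossing assumption makes $k+l_k$ increasing, so the days on which an order can leave and arrive on time form a window.

A truck is loaded *by deadline* if it takes as much waiting freight as fits, earlier deadlines first. Ties are broken arbitrarily, so loading by delivery date is a special case. When the data are integers, this can be done in integer amounts, and so our results also cover their formulation with integer loads. The rule has the following immediate property, for any day $t$.

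> **(L)** If a truck loaded by deadline leaves behind waiting freight with deadline at most $t$, then it is full, and all of its load has deadline at most $t$.

# 4 Equal Capacity Case

We begin with the truck counts that admit a feasible schedule. Trucks are allowed to run empty.

**Theorem 1.** *A nonnegative integer vector $\mathbf y$ admits a feasible schedule if and only if*

$$\sum_{k=l}^{u}y_k\ \ge\ \left\lceil \frac{W_{lu}}{C}\right\rceil\qquad 1\le l\le u\le T. \tag{1}$$

*The real solutions of (1) form the convex hull of these vectors.*

*Proof.* The inequalities are necessary, since the orders counted in $W_{lu}$ must leave on days $l,\dots,u$. Conversely, let an integer $\mathbf y$ satisfy (1), and load its trucks by deadline. Suppose that a deadline is missed, first on day $t$. Let $s<t$ be the last day that ends with no waiting freight of deadline at most $t$, with $s=0$ if there is none. By (L), all trucks on days $s+1,\dots,t$ are full of such freight, and more remains at the end of day $t$. All of it was placed after day $s$. Hence $W_{s+1,t}>C\sum_{k=s+1}^t y_k$, contrary to (1).

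The solution set of (1) is convex, so it remains to write any real solution $\mathbf y$ as an average of integer ones. Let $Y_k=y_1+\dots+y_k$ and $Y_0=0$. For $\theta\in[0,1)$ put

$$z_k(\theta)=\lfloor Y_k+\theta\rfloor-\lfloor Y_{k-1}+\theta\rfloor .$$

The right-hand sides of (1) are integers, so the inequalities $Y_u-Y_{l-1}\ge\lceil W_{lu}/C\rceil$ survive this rounding. Thus $\mathbf z(\theta)$ satisfies (1), and the cases $l=u$ show that it is nonnegative. It takes finitely many values, and its average over $\theta$ is $\mathbf y$, because $\int_0^1\lfloor x+\theta\rfloor\,d\theta=x$. □

## 4.1 Constant and nonincreasing cost

As an example of the two policies, take $C=10$ and three orders with weights 12, 3 and 4 and windows $[1,3]$, $[2,2]$ and $[3,3]$. Waiting for deadlines, we send the second order with 7 units of the first on day 2, and everything else on day 3. If we instead send a full truck on day 1, we still need a truck on each of the next two days.

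Formally, the *send-when-deadline* policy $D$ does the following each day: while freight due that day is waiting, it dispatches a truck loaded by deadline. Equivalently, if the weight due is $w$, it sends $\lceil w/C\rceil$ trucks and fills their spare room by deadline.

The *send-when-full* policy $F$ dispatches trucks loaded by deadline while the waiting weight is at least $C$. If the remainder includes freight due that day, one more truck takes the entire remainder.

Neither policy ends a day with due freight waiting, so both are feasible.

### 4.1.1 Optimality of the send-when-deadline policy

We number the trucks of each schedule in order of departure. Trucks of $D$ that leave on the same day are numbered in the order in which they are loaded. The following is the main theorem.

**Theorem 2.** *Let the trucks of $D$ leave on days $a_1\le\dots\le a_N$, and let those of any feasible schedule $P$ leave on days $b_1\le\dots\le b_M$. Then $M\ge N$, and $b_n\le a_n$ for $n=1,\dots,N$.*

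*Proof.* Put $a_0=b_0=0$, and $b_n=\infty$ for $n>M$. Suppose that $b_n>a_n$ for some $n\le N$, and take the least such $n$. Call freight *urgent* if its deadline is at most $a_n$. Among trucks $1,\dots,n-1$ of $D$, let $m$ be the last one that leaves no urgent freight waiting, with $m=0$ if there is none. Let $U$ be the set of urgent orders placed after day $a_m$.

By the choice of $m$, all urgent freight that $D$ sends after truck $m$ belongs to $U$. Trucks $m+1,\dots,n-1$ are full of it by (L). Truck $n$ carries still more, since it is dispatched for freight due on day $a_n$. So $U$ does not fit into $n-1-m$ trucks. Yet $P$ can use only its trucks $m+1,\dots,n-1$ for $U$. Its earlier trucks leave by day $b_m\le a_m$, before $U$ is placed, and its later trucks leave no sooner than day $b_n>a_n$, after $U$ is due. This is a contradiction. □

The three optimality statements of Geng and Klabjan can now be read off.

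**Corollary 1.** *Every feasible schedule $P$ satisfies $tr(D,t)\le tr(P,t)$ for all $t$. If $e_1\ge\dots\ge e_T\ge0$, and in particular if the price is constant, then $D$ has minimum cost.*

*Proof.* If $D$ has sent $n$ trucks by day $t$, then so has $P$, since $b_n\le a_n\le t$. Under nonincreasing prices $e_{a_n}\le e_{b_n}$ for each $n\le N$, and any further trucks of $P$ have nonnegative cost. □

### 4.1.2 Worst case ratio of the send-when-full policy

Under a constant price, cost is proportional to the number of trucks. Let $N^*$ be the least number of trucks in a feasible schedule.

**Theorem 3.** *For every instance with at least one order, $tr(F,T)\le 2N^*-1$. If $C$ and all weights are integers, then*

$$tr(F,T)\le\Big(2-\frac1C\Big)N^*,$$

*and for every positive integer $C$ some such instance gives equality.*

*Proof.* Let $F$ use $f$ full trucks and $g$ partly filled ones. For each partly filled truck, choose an order on it that is due on the day it leaves. Such a truck leaves nothing waiting, so each chosen order is placed after the previous one is due. No two chosen orders can share a truck in any feasible schedule, and hence $g\le N^*$.

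The total weight is at most $CN^*$. Thus $f\le N^*$, with strict inequality when $g>0$, which gives $f+g\le 2N^*-1$. With integer data each partly filled truck carries at least one unit, so $Cf+g\le CN^*$. Therefore

$$f+g=\Big(f+\frac gC\Big)+\Big(1-\frac1C\Big)g\le\Big(2-\frac1C\Big)N^*.$$

For equality we use an instance from the family given by Geng and Klabjan. One order has weight $C(C-1)$ and window $[1,C+1]$; it is omitted if $C=1$. For each $k=2,\dots,C+1$ there is a unit order with window $[k,k]$. The unit orders need $C$ trucks, whose spare room holds the large order, so $N^*=C$. Policy $F$ sends $C-1$ trucks on day 1 and one on each later day, for a total of $2C-1$. □

In particular, the ratio is always below 2, and no smaller constant holds for all capacities.

### 4.1.3 Crossing lead times

The reduction of Geng and Klabjan extends Corollary 1 to arbitrary lead times. Discard day $k$ if a truck leaving on some later day would arrive strictly earlier. Arrival days are nondecreasing over the retained days, so the retained days on which an order may leave are consecutive among them. We run $D$ on the retained days.

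In any feasible schedule, a truck on a discarded day can be postponed to a later day whose arrival is the earliest among all later days. That day is retained, and the freight arrives sooner. The move increases neither the counts $tr(P,t)$ nor, under nonincreasing prices, the cost. Hence Corollary 1 continues to hold against all feasible schedules.
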